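\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pmin}{\pi_{\mathrm{min}}}
\newcommand{\tw}{t_{\mathrm{mix}}^{(D_\alpha)}}
\newcommand{\ta}{\bar t_{\mathrm{mix}}^{(D_\alpha)}}
\newcommand{\Kl}{K_\alpha^{\mathrm{lazy}}}

\title{Average versus worst-case $\alpha$-divergence mixing times of Markov chains: the optimal constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine by how much the worst-case $\alpha$-divergence mixing time of a finite ergodic Markov chain can exceed its $\pi$-weighted counterpart. Wang and Choi compared the two for reversible chains, at accuracies $\varepsilon$ below a multiple of $\pmin^6$. First, over chains with $\pmin\geq p$ and at accuracy $\varepsilon=p^\theta$, we compute the largest ratio exactly, for every $\alpha>0$, every $\theta>0$ outside a countable set, and all sufficiently small $p$. The answer changes form at $\alpha=2$. Second, for $\alpha>2$, $\varepsilon\leq 1/2$ and $r=\ln(1/p)/\ln(1/\varepsilon)\to\infty$, we show that the largest ratio is asymptotic to $\ln r/\ln(\alpha-1)$, and to exactly half of this over lazy reversible chains. The lazy case rests on a new hypercontractivity theorem. If a reversible Markov semigroup on a finite set satisfies $\|H_s\|_{2\to1+e^{2s}}\leq M$ at one time $s>0$, then $\|H_{t+C_s}\|_{2\to 1+e^{2t}}\leq M^{\coth s}$ for all $t\geq0$, where $C_s$ depends only on $s$. The matching examples are two-state chains, birth-and-death chains with doubly exponentially decaying weights, and the Ehrenfest urn with restarts.
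\end{abstract}

\section{Introduction}

If a Markov chain is close to equilibrium on average over its starting state, how much longer can it take to get there from the worst starting state? We answer this question when closeness is measured by an $\alpha$-divergence.

We first recall the two mixing times involved. Let $P$ be an irreducible and aperiodic transition matrix on a finite set $\X$ with stationary distribution $\pi$. Let $\Pi(x,y):=\pi(y)$ and $\pmin:=\min_x\pi(x)$. For $\alpha>0$ and a probability measure $\nu$ on $\X$, set
\[
\widetilde D_\alpha(\nu\|\pi):=\frac{1}{\alpha-1}\Big(\sum_{y}\pi(y)\Big(\frac{\nu(y)}{\pi(y)}\Big)^\alpha-1\Big),\qquad
D_\alpha(P\|\Pi):=\sum_x\pi(x)\widetilde D_\alpha(P(x,\cdot)\|\pi),
\]
where $\alpha=1$ stands for the Kullback--Leibler divergence. The average and the worst-case mixing times are
\begin{align*}
\ta(\varepsilon,P)&:=\min\{t\geq1: D_\alpha(P^t\|\Pi)<\varepsilon\},\\
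\tw(\varepsilon,P)&:=\min\{t\geq1:\max_x\widetilde D_\alpha(P^t(x,\cdot)\|\pi)<\varepsilon\}.
\end{align*}
The first was introduced by \citet{WC}, and it never exceeds the second. Their Theorem 4.4 gives a converse for reversible $P$ and $\alpha\neq1$:
\begin{equation}\label{eq:WC}
\tw(\varepsilon,P)\leq\frac{4}{1-\gamma_*}\,\ta(\varepsilon,P)\qquad\text{if }\varepsilon<c_\alpha\pmin^6,
\end{equation}
where $\gamma_*$ is the absolute spectral gap. To see how far \eqref{eq:WC} can be improved, we study
\[
K_\alpha(p,\varepsilon):=\sup\left\{\frac{\tw(\varepsilon,P)}{\ta(\varepsilon,P)}:\ P\text{ irreducible, aperiodic and reversible},\ \pmin\geq p\right\},
\]
where the state space is allowed to vary. We write $\Kl(p,\varepsilon)$ for the same supremum over lazy chains, that is, those with $P(x,x)\geq1/2$ for all $x$.

Our first contribution is \textbf{the exact value of $K_\alpha$ at polynomial accuracy}. With $a:=\max\{\alpha,1\}$, define
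\begin{equation}\label{eq:Gamma}
\Gamma_\alpha(\theta):=
\begin{cases}
\dfrac{\min\{(\theta+a-1)/a,\ (\theta+1)/2\}}{\min\{(\theta+a-2)/a,\ \theta/2\}}, &\text{if } 0<\alpha\leq2,\ \theta>2-a,\\[3ex]
1+\dfrac{\ln(1+(\alpha-2)/\theta)}{\ln(\alpha-1)}, &\text{if }\alpha>2,\ \theta>0.
\end{cases}
\end{equation}

\begin{theorem}[Summary of Theorems \ref{thm:small} and \ref{thm:large}(i)]\label{thm:intro1}
Fix $\alpha,\theta>0$, and let $p$ be sufficiently small in terms of $\alpha$ and $\theta$. If $\theta<2-a$, then $K_\alpha(p,p^\theta)=\infty$. If $\theta>2-a$, then
\[
\lceil\Gamma_\alpha(\theta)\rceil\leq K_\alpha(p,p^\theta)\leq\lfloor\Gamma_\alpha(\theta)\rfloor+1 .
\]
The upper bound also holds for non-reversible chains.
\end{theorem}

The two bounds coincide unless $\Gamma_\alpha(\theta)$ is an integer. For instance, let $\theta_*:=1$ for $\alpha\geq2$ and $\theta_*:=(8-3a)/(4-a)\leq5/3$ for $\alpha<2$. At accuracy $\pmin^\theta$ with $\theta>\theta_*$ and $\pmin$ small, the factor in \eqref{eq:WC} can be replaced by $2$. Neither this factor nor the exponent $\theta_*$ can be lowered.

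Our second and main contribution is \textbf{the sharp constant at coarser accuracies for $\alpha>2$, which is halved by laziness}. This covers the case of a fixed $\varepsilon$.

\begin{theorem}[Summary of Theorems \ref{thm:large}(ii) and \ref{thm:lazy}]\label{thm:intro2}
Let $\alpha>2$ and $p,\varepsilon\in(0,1/2]$, and suppose that $r:=\ln(1/p)/\ln(1/\varepsilon)\geq3$. Then
\[
K_\alpha(p,\varepsilon)=\frac{\ln r}{\ln(\alpha-1)}+O(1),\qquad
\Kl(p,\varepsilon)=\frac{\ln r}{2\ln(\alpha-1)}+O(\ln\ln r),
\]
with implied constants depending only on $\alpha$.
\end{theorem}

For $\alpha>2$, a bound on $D_\alpha(P^t\|\Pi)$ gives a hypercontractive estimate at the single time $t$. An upper bound of order $\ln\ln(1/p)$ is therefore within reach of the methods of \citet{DSC}. Those methods do not give the constant for lazy chains. For that we prove that \textbf{hypercontractivity at one time forces the Gaussian rate at all large times}.

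\begin{theorem}[Summary of Theorem \ref{thm:hyper}]\label{thm:intro3}
Let $(H_t)_{t\geq0}$ be a reversible Markov semigroup on a finite set. If $\|H_s\|_{2\to1+e^{2s}}\leq M$ for one $s>0$, then
\[
\|H_{t+C_s}\|_{2\to1+e^{2t}}\leq M^{\coth s}\quad\text{for all }t\geq0,\qquad C_s:=4\cosh^2s+\ln\cosh s .
\]
\end{theorem}

Any bound from $L^2$ to $L^q$ with $2<q<\infty$ at a positive time takes this form after rescaling time. The exponent $1+e^{2t}$ is the one found by \citet{Nelson} for the Ornstein--Uhlenbeck semigroup and by \citet{Bonami} for the hypercube. \citet{Gross} showed that having this exponent at \emph{all} times, with $M=1$, is equivalent to a logarithmic Sobolev inequality. From a single time, there are two classical ways to obtain an exponent of order $e^{\rho t}$. Iterating the Riesz--Thorin theorem gives $\rho=s^{-1}\ln((1+e^{2s})/2)$. Passing through a logarithmic Sobolev inequality by Stein interpolation \citep{SHK,Gross,DSC} gives $\rho=2s^{-1}\tanh s$. Both rates are strictly smaller than the rate $\rho=2$ of Theorem \ref{thm:intro3}, which is optimal.

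We mention some further related work. \citet{Salez} showed that hypercontractivity at one time implies entropy contraction at that same time. \citet{MP} obtained hypercontractivity after a warm-up time from an interweaving relation with a second semigroup. \citet{HP} characterized the worst-case $L^2$ mixing time and the log-Sobolev constant, up to constant factors, through hitting times. Average mixing in total variation is studied in \citep{MS,EMPS,WA}, and in $L^2$ in \citep{HK}. In particular, \citet{WA} used two-state chains to show that the total variation ratio is unbounded at fixed accuracy, and our lower bounds for $\alpha\leq2$ use the same chains.

Section \ref{sec:def} fixes notation. Section \ref{sec:hyper} proves the hypercontractive estimates. We apply them to the orders $\alpha\leq2$ in Section \ref{sec:small}, to the orders $\alpha>2$ in Section \ref{sec:large}, and to lazy chains in Section \ref{sec:lazy}.

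\section{Basic definitions}\label{sec:def}

Expectations $\E$, inner products and norms are taken with respect to $\pi$ for functions on $\X$, and with respect to $\pi\otimes\pi$ for functions on $\X^2$. A \emph{density} is a function $f\geq0$ with $\E f=1$. The conjugate exponent of $q$ is $q'$. Throughout, $p,\varepsilon\in(0,1/2]$ and
\[
L:=\ln(1/p),\qquad \ell:=\ln(1/\varepsilon),\qquad r:=L/\ell .
\]
The letters $c,C$ denote positive constants that depend only on $\alpha$ and may change from line to line.

\begin{definition}[Kernels and their operators]
Let $h_t(x,y):=P^t(x,y)/\pi(y)$ and $\delta_x:=\mathbf 1_{\{x\}}/\pi(x)$. For $k:\X^2\to\mathbb R$, let
\[
T_kf(y):=\sum_x\pi(x)f(x)k(x,y).
\]
\end{definition}

If $\nu$ has density $f$, then $\nu P$ has density $T_{h_1}f=1+T_{h_1-1}(f-1)$. For $t\geq1$ we have $h_t(x,\cdot)=T_{h_1}^t\delta_x$ and $h_t(x,\cdot)-1=T_{h_1-1}^t\delta_x$. If $\pmin\geq p$, then
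\begin{equation}\label{eq:holder}
\|T_k\|_{q'\to q}\leq\|k\|_q,\qquad \|f\|_{q_1}\leq p^{1/q_1-1/q_0}\|f\|_{q_0}\quad(1\leq q_0\leq q_1\leq\infty).
\end{equation}
The first bound is H\"older's inequality. The second also holds on $\X^2$, with $p^2$ in place of $p$.

\begin{definition}[Centered generator of the $\alpha$-divergence]
For $u\geq-1$, let
\[
\phi_\alpha(u):=\frac{(1+u)^\alpha-1-\alpha u}{\alpha-1}\quad(\alpha\neq1),\qquad \phi_1(u):=(1+u)\ln(1+u)-u .
\]
\end{definition}

Thus $\widetilde D_\alpha(f\pi\|\pi)=\E\phi_\alpha(f-1)$ and $D_\alpha(P^t\|\Pi)=\E\phi_\alpha(h_t-1)$. The function $\phi_\alpha$ is continuous, positive away from $0$, and asymptotic to $\alpha u^2/2$ at $0$. Comparing growth at infinity, we get
\begin{align}
c\,(u^2+|u|^\alpha)&\leq\phi_\alpha(u)\leq C(u^2+|u|^\alpha), &&\alpha>2,\label{eq:philarge}\\
c\min\{u^2,|u|^a\}&\leq\phi_\alpha(u)\leq C\min\{u^2,|u|^a\}, &&\alpha\leq2,\ \alpha\neq1.\label{eq:phismall}
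\end{align}
For $\alpha=1$, \eqref{eq:phismall} holds with an extra factor $\ln(e+|u|)$ on the right, and also $\phi_1(u)\leq u^2$. For $\alpha\geq2$, Bernoulli's inequality gives $(1+u)^\alpha\geq(1+u)(1+(\alpha-1)u)$, that is,
\begin{equation}\label{eq:chi}
\phi_\alpha(u)\geq u^2 .
\end{equation}

By the data processing inequality, $\widetilde D_\alpha(P^t(x,\cdot)\|\pi)$ is non-increasing in $t$. Finally, if $n=\ta(\varepsilon,P)$, then
\begin{equation}\label{eq:skeleton}
D_\alpha(P^n\|\Pi)<\varepsilon\qquad\text{and}\qquad\tw(\varepsilon,P)\leq n\,\tw(\varepsilon,P^n).
\end{equation}
To bound $K_\alpha$ from above, it therefore suffices to bound $\tw(\varepsilon,P)$ when $D_\alpha(P\|\Pi)<\varepsilon$. This reduction does not preserve laziness.

\section{Hypercontractivity properties}\label{sec:hyper}

This section contains three results:
\begin{itemize}
\item the smoothing that follows from $D_\alpha(P\|\Pi)<\varepsilon$ for a general chain: Proposition \ref{prop:smooth};
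\item an inequality for running an entropic interpolation at a different speed: Proposition \ref{prop:speed};
\item the Gaussian rate from a single time, for reversible semigroups: Theorem \ref{thm:hyper}.
\end{itemize}

The first is the classical Riesz--Thorin iteration, in which we keep track of the gain in $\varepsilon$. For $\alpha>2$ and $j\geq0$, write
\[
S_j:=\sum_{i=0}^{j-1}(\alpha-1)^i=\frac{(\alpha-1)^j-1}{\alpha-2}.
\]

\begin{proposition}[Smoothing in discrete time]\label{prop:smooth}
Let $\alpha>2$, and let $P$ be $\pi$-stationary with $\pmin\geq p$ and $D_\alpha(P\|\Pi)<\varepsilon$. For $x\in\X$, $j\geq1$ and any density $f$, the following hold.
\begin{enumerate}[label=(\roman*).]
\item $\|h_j(x,\cdot)\|_2^2\leq C\exp\big((\alpha-1)^{-j}L\big)$.
\item $\|h_j(x,\cdot)-1\|_2^2\leq C\,4^j\exp\big((\alpha-1)^{-j}(L-\ell S_j)\big)$.
\item There is $c_0=c_0(\alpha)>0$ such that $\|f-1\|_2\leq c_0$ implies $\widetilde D_\alpha((f\pi)P\|\pi)<\varepsilon$.
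\item For each $C_0>0$ there is an integer $j_0=j_0(\alpha,C_0)$ such that $\|f\|_2^2\leq C_0/\varepsilon$ implies $\widetilde D_\alpha((f\pi)P^{j_0}\|\pi)<\varepsilon$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $k:=h_1-1$. By the hypothesis, \eqref{eq:philarge} and \eqref{eq:chi},
\begin{equation}\label{eq:norms}
\|h_1\|_\alpha^\alpha\leq1+(\alpha-1)\varepsilon\leq\alpha,\qquad\|k\|_\alpha^\alpha\leq C\varepsilon,\qquad\|k\|_2^2\leq\varepsilon .
\end{equation}

Items (i) and (ii): On $L^1$, the operators $T_{h_1}$ and $T_k$ have norms at most $1$ and $2$. Their norms from $L^{\alpha'}$ to $L^\alpha$ are bounded by \eqref{eq:holder} and \eqref{eq:norms}. By the Riesz--Thorin theorem, for $0\leq v\leq1/\alpha$ they map $L^{1/(1-v)}$ to $L^{1/(1-(\alpha-1)v)}$ with norms at most $\alpha^v$ and $2(C\varepsilon)^v$ respectively. Apply this successively with $v_i:=\frac12(\alpha-1)^{i-j}$ for $0\leq i<j$. This is allowed because $v_{j-1}=\frac1{2(\alpha-1)}\leq\frac1\alpha$, and the last target space is $L^2$. Both items follow, since
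\[
\|\delta_x\|_{1/(1-v_0)}\leq e^{v_0L}\qquad\text{and}\qquad\sum_{i<j}v_i=v_0S_j\leq\frac1{2(\alpha-2)} .
\]

Items (iii) and (iv): Since $\alpha'<2$, \eqref{eq:holder} and \eqref{eq:norms} give
\[
\|T_k(f-1)\|_2^2\leq\varepsilon\|f-1\|_2^2,\qquad\|T_k(f-1)\|_\alpha^\alpha\leq C\varepsilon\|f-1\|_2^\alpha .
\]
With \eqref{eq:philarge}, this proves (iii). In (iv), after $i\geq1$ steps the squared $L^2$ distance of the density from $1$ is at most $C_0\varepsilon^{i-1}\leq C_02^{1-i}$. Hence (iii) applies after a bounded number of steps.
\end{proof}

For the rest of this section, $H_t=e^{t\G}$ is a Markov semigroup on $\X$ that is reversible with respect to a positive $\pi$. Given $T>0$ and positive functions $f,g$, we set, for $z\in[0,T]$,
\begin{equation}\label{eq:interp}
\begin{gathered}
f_z:=H_zf,\qquad g_z:=H_{T-z}g,\qquad\mu_z:=f_zg_z,\\
A(z):=\langle\mu_z,\ln f_z\rangle,\qquad B(z):=\langle\mu_z,\ln g_z\rangle .
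\end{gathered}
\end{equation}
The curve $(\mu_z)$ is the entropic interpolation of the Schr\"odinger problem; see \citep{Leonard}. The next result bounds the cost of following this curve at speed $\sigma$. The hyperbolic cosine in its proof is the one that appears in the large deviations of reversible jump processes; see \citep{MPR}.

\begin{proposition}[Change of speed]\label{prop:speed}
We have $A'\leq0\leq B'$. For all $z\in[0,T]$, $\sigma\in[-1,1]$ and $w:\X\to(0,\infty)$,
\[
\Psi(\sigma,w):=\sigma\langle\partial_z\mu_z,\ln w\rangle-\Big\langle\mu_z,\frac{\G w}{w}\Big\rangle\leq\frac14\Big((1-\sigma)\sqrt{-A'(z)}+(1+\sigma)\sqrt{B'(z)}\Big)^2 .
\]
\end{proposition}

\begin{proof}
Fix $z$, and write $f,g,\mu$ for $f_z,g_z,\mu_z$. Differentiating \eqref{eq:interp} gives
\[
\partial_z\mu=g\,\G f-f\,\G g,\qquad-A'=\Psi(-1,f),\qquad B'=\Psi(1,g).
\]
Orient each pair $\{x,y\}$ of distinct states arbitrarily, and attach to it the numbers
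\begin{gather*}
m:=2\pi(x)\G(x,y)\sqrt{\mu(x)\mu(y)},\qquad\zeta:=\frac12\ln\frac{\mu(x)}{\mu(y)},\\
\omega:=\frac12\ln\frac{f(x)g(y)}{f(y)g(x)},\qquad v:=\zeta+\ln\frac{w(y)}{w(x)} .
\end{gather*}
By reversibility, with sums running over these pairs,
\begin{align*}
\langle\partial_z\mu,\ln w\rangle&=\sum\pi(x)\G(x,y)\big(f(x)g(y)-f(y)g(x)\big)\ln\frac{w(y)}{w(x)}=\sum m\,(v-\zeta)\sinh\omega,\\
\Big\langle\mu,\frac{\G w}{w}\Big\rangle&=\sum\pi(x)\G(x,y)\Big(\mu(x)\frac{w(y)}{w(x)}+\mu(y)\frac{w(x)}{w(y)}-\mu(x)-\mu(y)\Big)\\
&=\sum m\,(\cosh v-\cosh\zeta).
\end{align*}
Let $k:=\sinh\omega/\omega$, with $k:=1$ if $\omega=0$, and let
\[
R(\xi):=\cosh\xi-\cosh\omega-\frac k2(\xi^2-\omega^2).
\]
The function $u\mapsto\cosh\sqrt u$ is convex on $[0,\infty)$, as its power series shows, and its derivative at $\omega^2$ is $k/2$. Hence $R\geq0$, and clearly $R(\pm\omega)=0$. Completing the square,
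\[
\sigma(v-\zeta)\sinh\omega-\cosh v+\cosh\zeta=\frac k2(\sigma\omega-\zeta)^2+R(\zeta)-\frac k2(v-\sigma\omega)^2-R(v).
\]
Therefore
\[
\Psi(\sigma,w)\leq N(\sigma)^2,\qquad N(\sigma):=\Big(\sum m\Big[\frac k2(\sigma\omega-\zeta)^2+R(\zeta)\Big]\Big)^{1/2}.
\]
Equality holds for $(\sigma,w)=(1,g)$, where $v=\omega$, and for $(\sigma,w)=(-1,f)$, where $v=-\omega$. So $B'=N(1)^2$ and $-A'=N(-1)^2$. Finally, $N$ is the Euclidean norm of an affine function of $\sigma$. It is thus convex, and $N(\sigma)\leq\frac{1-\sigma}2N(-1)+\frac{1+\sigma}2N(1)$.
\end{proof}

We can now prove the main result of this section. Item (i) assumes hypercontractivity only for suitably bounded functions, which is the form needed for lazy chains in discrete time.

\begin{theorem}[Gaussian rate from a single time]\label{thm:hyper}
Let $(H_t)$ be a $\pi$-reversible Markov semigroup on a finite set. Let $s>0$, $q:=1+e^{2s}$ and $C_s:=4\cosh^2s+\ln\cosh s$.
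\begin{enumerate}[label=(\roman*).]
\item Let $f$ be a density. Suppose that $\|H_s\psi\|_q\leq M$ for all $\psi$ with $0\leq\psi\leq\|f\|_\infty$ and $\|\psi\|_2=1$. Then, for all $t\geq0$,
\[
\|H_{t+C_s}f\|_2^2\leq M^{2\coth s}\;\E\big[f^{1+e^{-2t}}\big].
\]
\item If $\|H_s\|_{2\to q}\leq M$, then $\|H_{t+C_s}\|_{2\to1+e^{2t}}\leq M^{\coth s}$ for all $t\geq0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Item (i): Taking $\psi=1$ shows that $M\geq1$. Replacing $f$ by $(1-\eta)f+\eta$ does not increase $\|f\|_\infty$, so by letting $\eta\downarrow0$ we may assume that $f>0$. Fix $t\geq0$ and put
\[
\Lambda:=4\cosh^2s,\qquad D:=\ln\cosh s,\qquad Z:=t+\Lambda(1-e^{-t}),\qquad T:=Z+D\leq t+C_s .
\]
We use \eqref{eq:interp} with $g:=H_Tf/\|H_Tf\|_2^2$. Each $\mu_z$ is then a density. Since $\|H_Tf\|_2\geq1$, we have $\mu_z\leq\|f\|_\infty^2$. Moreover,
\begin{equation}\label{eq:endpoint}
A(z)+B(z)=\langle\mu_z,\ln\mu_z\rangle,\qquad A(T)-B(T)=\ln\|H_Tf\|_2^2 .
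\end{equation}
The number $B(0)=\langle\mu_0,\ln(\mu_0/f)\rangle$ is a relative entropy, and $B$ is non-decreasing, so $B\geq0$. We shall twice use the entropy inequality
\begin{equation}\label{eq:gibbs}
\langle\mu,\xi\rangle\leq\langle\mu,\ln\mu\rangle+\ln\E e^\xi,
\end{equation}
which holds for every density $\mu$ and every function $\xi$.

\emph{Step 1: testing the hypothesis along a slowed interpolation.} For $u\in[0,s]$, let $\sigma(u):=\tanh(s-u)$ and $\tau(u):=\int_0^u\sigma$. Then
\[
\sigma'=-(1-\sigma^2),\qquad\sigma(s)=0,\qquad1-\sigma(0)=2/q,\qquad\tau(s)=D .
\]
Fix $z\in[0,Z]$. Let $\mathcal E(u)$, $I(u)$ and $J(u)$ be the values of $A+B$, $-A'$ and $B'$ at $z+\tau(u)$, so that $\mathcal E'=\sigma(J-I)$. Put
\[
\psi:=\sqrt{\mu_{z+D}},\qquad F(u):=\langle\mu_{z+\tau(u)},\ln H_{s-u}\psi\rangle .
\]
Clearly $F(s)=\mathcal E(s)/2$. The hypothesis applies to $\psi$, so \eqref{eq:gibbs} with $\xi=q\ln H_s\psi$ gives $F(0)\leq\mathcal E(0)/q+\ln M$. Also, $F'(u)$ equals $\Psi(\sigma(u),H_{s-u}\psi)$ at the point $z+\tau(u)$. Proposition \ref{prop:speed} therefore yields
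\[
2\mathcal E(s)-\frac4q\mathcal E(0)\leq4\ln M+\int_0^s\big((1-\sigma)\sqrt I+(1+\sigma)\sqrt J\big)^2du .
\]
The left-hand side equals
\[
2\big[(1-\sigma)\mathcal E\big]_0^s=2\int_0^s(1-\sigma^2)\mathcal E\,du+2\int_0^s\sigma(1-\sigma)(J-I)\,du .
\]
Rearranging, we obtain
\begin{equation}\label{eq:averaged}
2\int_0^s(1-\sigma^2)\mathcal E\,du\leq4\ln M+\int_0^s\Big[(1-\sigma^2)\big(I+2\sqrt{IJ}\big)+(1+3\sigma^2)J\Big]du .
\end{equation}

\emph{Step 2: a differential inequality for time averages.} In \eqref{eq:averaged}, $\mathcal E$ and $I$ carry the same weight $1-\sigma^2$, whose integral is $\tanh s$. We thus consider the averages
\begin{align*}
\bar A(z)&:=\coth s\int_0^s(1-\sigma(u)^2)\,A(z+\tau(u))\,du,\\
\bar B(z)&:=\coth s\int_0^s(1-\sigma(u)^2)\,B(z+\tau(u))\,du .
\end{align*}
We have $1+3\sigma^2\leq4\leq\Lambda(1-\sigma^2)$, and $2\sqrt{IJ}\leq\kappa I+J/\kappa$ for all $\kappa>0$. Hence \eqref{eq:averaged} gives
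\[
2(\bar A+\bar B)\leq4\coth s\,\ln M-(1+\kappa)\bar A'+(\Lambda+1/\kappa)\bar B' .
\]
Let $W:=\bar A-2\coth s\,\ln M$. Since $\bar B\geq0$, $\bar B'\geq0$ and $\Lambda\geq1$, it follows that
\begin{equation}\label{eq:ode}
W'(z)+\frac{2W(z)}{1+\kappa}\leq\frac\Lambda\kappa\bar B'(z)\qquad\text{for all }z\in[0,Z]\text{ and }\kappa>0 .
\end{equation}

\emph{Step 3: integration.} Let $\kappa(z)$ solve $\kappa'=\kappa/(1+\kappa)$ with $\kappa(0)=\Lambda e^{-t}$. It is increasing, and $\ln\kappa+\kappa-z$ is constant. By the choice of $Z$, we get $\kappa(Z)=\Lambda$. Now \eqref{eq:ode} gives $(\kappa^2W)'\leq\Lambda\kappa\bar B'\leq\Lambda^2\bar B'$ on $[0,Z]$, and so
\[
W(Z)-\bar B(Z)\leq e^{-2t}W(0)-\bar B(0).
\]
As $A$ is non-increasing, $B$ is non-decreasing and $M\geq1$, this implies
\[
A(T)-B(T)\leq2\coth s\,\ln M+e^{-2t}A(0)-B(0).
\]
Applying \eqref{eq:gibbs} to $\mu_0$ and $\xi=(1+e^{-2t})\ln f$ gives $e^{-2t}A(0)-B(0)\leq\ln\E[f^{1+e^{-2t}}]$. Item (i) now follows from \eqref{eq:endpoint} and $\|H_{t+C_s}f\|_2\leq\|H_Tf\|_2$.

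Item (ii): Let $b:=1+e^{-2t}\leq2$. A density $f$ has $\|f\|_b\geq1$, so $\E[f^b]\leq\|f\|_b^2$. By item (i), homogeneity and positivity of the semigroup, $\|H_{t+C_s}\|_{b\to2}\leq M^{\coth s}$. Since $b'=1+e^{2t}$, duality completes the proof.
\end{proof}

\begin{remark}
Both exponents in item (ii) are optimal. On the uniform two-point space with spectral gap $1$, we have $\|H_t\|_{2\to q}\leq1$ if and only if $q\leq1+e^{2t}$ \citep{Bonami}. So $e^{2t}$ cannot be replaced by $e^{\rho t}$ with $\rho>2$, whatever the time shift. For $\G=0$ we may take $M=\pmin^{-(\tanh s)/2}$, and then $\|H_{t+C_s}\|_{2\to1+e^{2t}}$ tends to $\pmin^{-1/2}=M^{\coth s}$ as $t\to\infty$.
\end{remark}

\section{Applications}

We now compute $K_\alpha$ and $\Kl$. Each subsection proves an upper bound and constructs chains that match it.

\subsection{Orders $\alpha\leq2$ and two-state chains}\label{sec:small}

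In this range no hypercontractivity is needed, and a single rare state is the worst obstruction.

\begin{theorem}\label{thm:small}
Let $0<\alpha\leq2$, $a=\max\{\alpha,1\}$ and $\theta>0$. For all sufficiently small $p$, the following hold.
\begin{enumerate}[label=(\roman*).]
\item If $\theta<2-a$, then $K_\alpha(p,p^\theta)=\Kl(p,p^\theta)=\infty$.
\item If $\theta>2-a$, then $\lceil\Gamma_\alpha(\theta)\rceil\leq K_\alpha(p,p^\theta)\leq\lfloor\Gamma_\alpha(\theta)\rfloor+1$. The upper bound does not require reversibility.
\end{enumerate}
\end{theorem}

\begin{proof}
On $\{0,1\}$, take $\pi=(1-p,p)$ and $P_\lambda:=\Pi+\lambda(\mathrm{Id}-\Pi)$ with $0<\lambda<1$. Then $P_\lambda^t=P_{\lambda^t}$. The kernel $h_1-1$ equals $\lambda(1-p)/p$ at $(1,1)$, $\lambda p/(1-p)$ at $(0,0)$, and $-\lambda$ elsewhere. By \eqref{eq:phismall} and its version for $\alpha=1$,
\begin{align}
D_\alpha(P_\lambda\|\Pi)&\leq CL\min\{\lambda^2,\ p^{2-a}\lambda^a\},\label{eq:twoavg}\\
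\widetilde D_\alpha(P_\lambda^t(1,\cdot)\|\pi)&\geq c\min\{p^{-1}\lambda^{2t},\ p^{1-a}\lambda^{at}\}.\label{eq:twoworst}
\end{align}

Item (i): For small $p$, the right-hand side of \eqref{eq:twoavg} is below $p^\theta$ for every $\lambda$, so the average mixing time is $1$. For each fixed $t$, the right-hand side of \eqref{eq:twoworst} tends to $cp^{1-a}>p^\theta$ as $\lambda\uparrow1$. The worst-case mixing time thus tends to infinity, and $P_\lambda$ is lazy for $\lambda\geq1/2$.

Item (ii): Write $\Gamma_\alpha(\theta)=\beta/\gamma$, where $\beta>\gamma>0$ are the numerator and the denominator in \eqref{eq:Gamma}. For the lower bound, let $t:=\lceil\beta/\gamma\rceil-1$. Choose $\gamma_1>\gamma$ with $\gamma_1t<\beta$, and let $\lambda:=p^{\gamma_1}$. Since $\gamma_1>\gamma$, the right-hand side of \eqref{eq:twoavg} is $o(p^\theta)$ as $p\to0$. Since $\gamma_1t<\beta$, the right-hand side of \eqref{eq:twoworst} exceeds $p^\theta$ for small $p$. The ratio of the mixing times is then at least $t+1$.

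For the upper bound, we may assume by \eqref{eq:skeleton} that $D_\alpha(P\|\Pi)<p^\theta$. Let $t:=\lfloor\beta/\gamma\rfloor+1$, so that $\gamma t>\beta$. Split $k:=h_1-1$ as $k_1+k_2$, where $k_1:=k\mathbf 1_{\{|k|\leq1\}}$. By the lower bound in \eqref{eq:phismall},
\[
\|k_1\|_2\leq Cp^{\theta/2},\qquad\|k_2\|_a\leq Cp^{\theta/a}.
\]

Suppose first that $\theta\geq1$, so that $\beta=(\theta+1)/2$. By \eqref{eq:holder} on $\X^2$, we have $\|k_2\|_2\leq p^{1-2/a}\|k_2\|_a$, and hence $\|T_k\|_{2\to2}\leq\|k\|_2\leq Cp^\gamma$. For every $x$,
\[
\widetilde D_\alpha(P^t(x,\cdot)\|\pi)\leq C\|T_k^t\delta_x\|_2^2\leq C^tp^{2\gamma t-1}=o(p^\theta).
\]

Suppose next that $\theta<1$. Then $a=\alpha>1$, $\beta=(\theta+a-1)/a$ and $\gamma=(\theta+a-2)/a$. Using $\pi(x)\geq p$ and \eqref{eq:holder}, we get
\begin{align*}
\|k(x,\cdot)\|_a&\leq p^{-1/2}\|k_1\|_2+p^{-1/a}\|k_2\|_a\leq Cp^{(\theta-1)/a},\\
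\|T_k\|_{a\to a}&\leq p^{1/2-1/a}\|k_1\|_2+p^{1-2/a}\|k_2\|_a\leq Cp^\gamma .
\end{align*}
In each line, the exponent of $p$ from the first term exceeds that from the second by $(1/a-1/2)(1-\theta)\geq0$. Hence
\[
\widetilde D_\alpha(P^t(x,\cdot)\|\pi)\leq C\|T_k^{t-1}k(x,\cdot)\|_a^a\leq C^tp^{1-a+a\gamma t}=o(p^\theta).
\]
In both cases, $\tw(p^\theta,P)\leq t$ once $p$ is small in terms of $\alpha$ and $\theta$.
\end{proof}

\subsection{Orders $\alpha>2$ and birth-and-death chains}\label{sec:large}

For $\alpha>2$, a small value of $D_\alpha(P\|\Pi)$ prevents the chain from lingering at a very rare state. It still allows an almost deterministic move from a state of mass $m$ to a state of mass about $(m/\varepsilon)^{1/(\alpha-1)}$. Our example repeats this move across all scales.

\begin{proposition}[A birth-and-death chain]\label{prop:bd}
Let $\alpha>2$ and $n\geq1$. There is an irreducible, aperiodic and reversible chain $P$ on $\{0,\dots,n\}$ such that
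\[
\ln(1/\pmin)\leq\ell S_{n-1}+C(\alpha-1)^{n-1},\qquad\ta(\varepsilon,P)=1,\qquad\tw(\varepsilon,P)\geq n .
\]
If $\varepsilon$ is small enough in terms of $\alpha$, then $\tw(\varepsilon,P)\geq n+1$.
\end{proposition}

\begin{proof}
Choose $C_1\geq1$ with $\phi_\alpha(u)\leq C_1u^2$ for $|u|\leq1$, and put
\[
\eta:=\frac1{128C_1},\qquad\lambda:=\min\Big\{\eta,\sqrt{\frac{\varepsilon}{4C_1}}\Big\}.
\]
On $\{0,1\}$, let $\pi_0:=(1-\eta,\eta)$ and $P_0:=\Pi_0+\lambda(\mathrm{Id}-\Pi_0)$, with edge measure $Q_0(x,y):=\pi_0(x)P_0(x,y)$. The centered kernel of $P_0$ has $L^2$ norm $\lambda$ and is bounded by $\lambda/\eta\leq1$. Hence $D_\alpha(P_0\|\Pi_0)\leq\varepsilon/4$.

We attach a path to the state $1$. Let $b\in(0,\eta]$ be a small constant depending on $\alpha$, and define
\[
w_1:=\eta/2,\qquad w_i:=b\,2^{-i}\varepsilon\,w_{i-1}^{\alpha-1}\quad(2\leq i\leq n),\qquad w_{n+1}:=0 .
\]
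With $m:=2\sum_{i=2}^nw_i$, we have
\begin{equation}\label{eq:weights}
m\leq2\sum_{i=2}^n\frac{w_i}{w_{i-1}}\leq2\sum_{i=2}^n\frac{w_i}{w_{i-1}^{\alpha-1}}\leq b\varepsilon .
\end{equation}
Consider the symmetric probability measure
\[
Q:=(1-m)Q_0+\sum_{i=2}^nw_i\big(\mathbf 1_{\{(i-1,i)\}}+\mathbf 1_{\{(i,i-1)\}}\big).
\]
Let $\pi$ be its marginal, and let $P(x,y):=Q(x,y)/\pi(x)$. This chain is irreducible, aperiodic and reversible. We have $\pi(1)=(1-m)\eta+w_2$, and $\pi(i)=w_i+w_{i+1}$ for $i\geq2$. In particular, $\pi(i)\geq w_i$ for $i\geq1$, and $\pmin\geq w_n$. The first claim follows from
\[
\ln\frac1{w_n}=(\alpha-1)^{n-1}\ln\frac2\eta+\sum_{i=2}^n(\alpha-1)^{n-i}\Big(\ell+\ln\frac{2^i}b\Big)\leq\ell S_{n-1}+C(\alpha-1)^{n-1}.
\]

Since $\pi\geq(1-m)\pi_0$ on $\{0,1\}$, \eqref{eq:weights} gives
\[
1+(\alpha-1)D_\alpha(P\|\Pi)=\sum_{x,y}\frac{Q(x,y)^\alpha}{(\pi(x)\pi(y))^{\alpha-1}}\leq(1-b\varepsilon)^{2-\alpha}\Big(1+\frac{(\alpha-1)\varepsilon}4\Big)+b\varepsilon .
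\]
For small $b$, this is less than $1+(\alpha-1)\varepsilon$ for all $\varepsilon\leq1/2$. Thus $\ta(\varepsilon,P)=1$.

From a state $i\geq2$, the chain moves down with probability at least $1-w_{i+1}/w_i$. By \eqref{eq:weights}, $P^{n-1}(n,1)\geq1-b\varepsilon$. Also $\pi(1)\leq\eta+b\varepsilon\leq2\eta$, so \eqref{eq:chi} gives
\begin{equation}\label{eq:bdlower}
\widetilde D_\alpha(P^t(n,\cdot)\|\pi)\geq\frac{(P^t(n,1)-\pi(1))^2}{2\eta}.
\end{equation}
At $t=n-1$ the right-hand side exceeds $1$, so $\tw(\varepsilon,P)\geq n$. Next,
\[
P(1,1)\geq(1-w_2/w_1)P_0(1,1)\geq\eta+\lambda/2-b\varepsilon,
\]
and hence $P^n(n,1)-\pi(1)\geq\lambda/2-3b\varepsilon$. For small $\varepsilon$, we have $\lambda^2=\varepsilon/(4C_1)$ and $3b\varepsilon\leq\lambda/4$. The right-hand side of \eqref{eq:bdlower} at $t=n$ is then at least $\lambda^2/(32\eta)=\varepsilon$, which proves the last claim.
\end{proof}

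\begin{theorem}\label{thm:large}
Let $\alpha>2$. The following hold, and the upper bounds do not require reversibility.
\begin{enumerate}[label=(\roman*).]
\item For each $\theta>0$ and all sufficiently small $p$, we have $\lceil\Gamma_\alpha(\theta)\rceil\leq K_\alpha(p,p^\theta)\leq\lfloor\Gamma_\alpha(\theta)\rfloor+1$.
\item For all $p,\varepsilon\in(0,1/2]$, we have $\Big|K_\alpha(p,\varepsilon)-\dfrac{\ln(1+r)}{\ln(\alpha-1)}\Big|\leq C$.
\end{enumerate}
\end{theorem}

\begin{proof}
In the upper bounds we assume, by \eqref{eq:skeleton}, that $D_\alpha(P\|\Pi)<\varepsilon$.

Item (i): Here $\ell=\theta L$. By \eqref{eq:Gamma}, $\theta S_j-1$ has the same sign as $j+1-\Gamma_\alpha(\theta)$. For $j:=\lfloor\Gamma_\alpha(\theta)\rfloor$, the bound in Proposition \ref{prop:smooth}(ii) therefore tends to $0$ as $p\to0$. Proposition \ref{prop:smooth}(iii) then gives $\tw(\varepsilon,P)\leq j+1$. For $n:=\lceil\Gamma_\alpha(\theta)\rceil-1\geq1$, we have $\theta S_{n-1}<1$. So for small $p$, the chain of Proposition \ref{prop:bd} has $\pmin\geq p$ and ratio at least $n+1$.

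Item (ii): For $j:=\lceil\ln(1+r)/\ln(\alpha-1)\rceil$, Proposition \ref{prop:smooth}(i) gives $\|h_j(x,\cdot)\|_2^2\leq C/\varepsilon$. Hence $\tw(\varepsilon,P)\leq j+C$ by Proposition \ref{prop:smooth}(iv). Since $\ell\geq\ln2$, the chain of Proposition \ref{prop:bd} satisfies $\ln(1/\pmin)\leq C_2\ell(\alpha-1)^n$ for some $C_2=C_2(\alpha)$. We take $n:=\lfloor\ln(r/C_2)/\ln(\alpha-1)\rfloor$ when this is positive. Otherwise $r$ is bounded, and the trivial bound $K_\alpha\geq1$ suffices.
\end{proof}

\subsection{Lazy chains and the Ehrenfest urn}\label{sec:lazy}

The chain of Proposition \ref{prop:bd} divides $\ln(1/\pi(x))$ by about $\alpha-1$ per average mixing time. Theorem \ref{thm:hyper} shows that a lazy reversible chain cannot imitate this. Over many scales, it must gain a factor $(\alpha-1)^2$ per average mixing time.

\begin{theorem}\label{thm:lazy}
Let $\alpha>2$ and $p,\varepsilon\in(0,1/2]$, with $r\geq3$. Then
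\[
\Big|\Kl(p,\varepsilon)-\frac{\ln r}{2\ln(\alpha-1)}\Big|\leq C\ln\ln r .
\]
\end{theorem}

\begin{proof}
Let $s:=\frac12\ln(\alpha-1)$, so that $\alpha=1+e^{2s}$.

\emph{Upper bound.} Let $P$ be lazy, irreducible and reversible with $\pmin\geq p$, and let $n:=\ta(\varepsilon,P)$. If $\ln(1/\pmin)<3\ell$, the ratio is bounded by Theorem \ref{thm:large}(ii). Otherwise, since the claimed upper bound increases with $r$, we may assume that $p=\pmin$. Put $\delta:=1/\ln r<1$.

Laziness at a state of mass $p$ gives $\alpha\geq\|h_n\|_\alpha^\alpha\geq p^2(2^{-n}/p)^\alpha$. Therefore
\begin{equation}\label{eq:nlarge}
L\leq Cn\qquad\text{and}\qquad r\leq Cn .
\end{equation}

We first pass to continuous time. Let $m:=\lceil n/2\rceil$. By reversibility and \eqref{eq:holder}, for $i\geq m$ and any $\psi$,
\[
\|P^i\psi\|_2^2=\langle\psi,P^{2i}\psi\rangle\leq\|P^n\|_{\alpha'\to\alpha}\|\psi\|_{\alpha'}^2\leq\alpha^{1/\alpha}\|\psi\|_{\alpha'}^2 .
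\]
By duality, $\|P^i\|_{2\to\alpha}\leq2$ for all $i\geq m$. Define
\[
H_t:=e^{\rho t(P-\mathrm{Id})},\qquad\rho:=(1+\delta)m/s .
\]
Then $H_s$ is the average of $P^i$ over a Poisson variable $i$ with mean $(1+\delta)m$. By the Chernoff bound, this variable is less than $m$ with probability at most $\exp(-\delta^2m/(2+2\delta))$. Hence
\begin{equation}\label{eq:poisson}
\|H_s\psi\|_\alpha\leq2\|\psi\|_2+e^{-\delta^2m/4}\|\psi\|_\infty .
\end{equation}

To control the last term, we run the chain for a short initial period. Let $j$ be the least positive integer with $(\alpha-1)^{-j}L\leq\delta^2m/4$. By \eqref{eq:nlarge}, $j\leq C\ln\ln r$. Fix $x\in\X$ and let $f:=h_{2jn}(x,\cdot)$. Reversibility, the Cauchy--Schwarz inequality and Proposition \ref{prop:smooth}(i) for $P^n$ give
\[
f(y)=\langle h_{jn}(x,\cdot),h_{jn}(y,\cdot)\rangle\leq Ce^{\delta^2m/4}\qquad\text{for all }y\in\X .
\]
By \eqref{eq:poisson}, the hypothesis of Theorem \ref{thm:hyper}(i) holds for $f$, with $M$ depending only on $\alpha$. Take $t:=\frac12\ln r$. As $f\leq e^L$ and $\E f=1$, we obtain
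\[
\|H_{t+C_s}f\|_2^2\leq C\,\E\big[f^{1+1/r}\big]\leq Ce^{L/r}=C/\varepsilon .
\]

We now return to discrete time. Each eigenvalue $\lambda$ of $P$ lies in $[0,1]$, so $0\leq\lambda\leq e^{\lambda-1}$. With $N:=\lceil\rho(t+C_s)\rceil$, the spectral theorem gives $\|P^Nf\|_2^2\leq C/\varepsilon$. Here $P^Nf=h_{2jn+N}(x,\cdot)$, and $x$ was arbitrary. Proposition \ref{prop:smooth}(iv) for $P^n$ yields
\[
\tw(\varepsilon,P)\leq2jn+N+Cn .
\]
Finally, $\delta\ln r=1$, and $\ln r\leq Cn$ by \eqref{eq:nlarge}. Thus
\[
N\leq1+\frac{(1+\delta)(n+1)}{\ln(\alpha-1)}\Big(\frac{\ln r}2+C_s\Big)\leq n\Big(\frac{\ln r}{2\ln(\alpha-1)}+C\Big),
\]
which proves the upper bound.

\emph{Lower bound.} We may assume that $r$ is large in terms of $\alpha$. Again let $\delta:=1/\ln r$, and let $d:=\lfloor L/\ln2\rfloor\geq L/2$. On $\{-1,1\}^d$, resample each coordinate uniformly at rate $1$. The number of coordinates equal to $1$ is the Ehrenfest urn on $\{0,\dots,d\}$. Its semigroup $(E_t)$ is reversible with respect to the binomial law $\pi$, for which $\pmin=2^{-d}\geq p$. The eigenvalues of $E_t$ are $e^{-it}$ for $i=0,\dots,d$, each with multiplicity one. Writing $k_t(x,y):=E_t(x,y)/\pi(y)-1$, we have
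\[
\|k_\delta\|_2^2=\sum_{i=1}^de^{-2i\delta}\leq\frac1{2\delta},\qquad\|k_t(0,\cdot)\|_2^2=(1+e^{-2t})^d-1 .
\]
The second identity holds because, started from a corner, the density on the hypercube is a product over the coordinates and depends only on the state of the urn.

The inequality of \citet{Bonami} states that, in every dimension, the hypercube semigroup at time $s$ is a contraction from $L^2$ to $L^{1+e^{2s}}$. We apply it in dimension $2d$. With $t_0:=2s+\delta$, we have $k_{t_0}=(E_s\otimes E_s)k_\delta$, and so
\[
\|k_{t_0}\|_\alpha\leq\|k_\delta\|_2\leq(2\delta)^{-1/2}.
\]

To make this norm small, we let the urn restart from $\pi$ at rate $R$. This gives the reversible semigroup
\[
U_t:=e^{-Rt}E_t+(1-e^{-Rt})\Pi,
\]
whose centered kernel is $e^{-Rt}k_t$. Choose $R$ such that $e^{-Rt_0}=c_1\sqrt{2\delta\varepsilon}$, where $c_1\in(0,1)$ is a small constant depending on $\alpha$. Then $0<R\leq C\ell\ln r$, and \eqref{eq:philarge} gives $D_\alpha(U_{t_0}\|\Pi)<\varepsilon$. On the other hand, at the time $t_1:=\frac12\ln(r/\ln^3r)$, \eqref{eq:chi} gives
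\[
\widetilde D_\alpha(U_{t_1}(0,\cdot)\|\pi)\geq e^{-2Rt_1}\Big(\Big(1+\frac{\ln^3r}r\Big)^d-1\Big)\geq e^{-C\ell\ln^2r}\big(e^{(\ell\ln^3r)/4}-1\big)\geq1
\]
for large $r$.

Let $P:=U_{t_0/n}$, with the integer $n$ so large that $P$ is lazy. Then $\ta(\varepsilon,P)\leq n$ and $\tw(\varepsilon,P)\geq nt_1/t_0$. Hence
\[
\Kl(p,\varepsilon)\geq\frac{t_1}{t_0}=\frac{\ln r-3\ln\ln r}{2\ln(\alpha-1)+2/\ln r}\geq\frac{\ln r}{2\ln(\alpha-1)}-C\ln\ln r .\qedhere
\]
\end{proof}

\begin{remark}
For $\alpha\neq1$, the average and the worst-case R\'enyi mixing times at accuracy $\varepsilon$ equal the corresponding $\alpha$-divergence mixing times at accuracy $\varepsilon':=(e^{(\alpha-1)\varepsilon}-1)/(\alpha-1)$; see \citep{WC}. Theorem \ref{thm:intro2} thus applies to them with $\varepsilon'$ in place of $\varepsilon$, provided that $\varepsilon'\leq1/2$. Theorem \ref{thm:intro1} holds for them as stated, because its proof only uses that the accuracy is within constant factors of $p^\theta$.
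\end{remark}

\end{document}
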